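# Tight Bounds on Derivation Length in Nominal Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantics of nominal logic programs calls for equivariant resolution, but αProlog runs them with the cheaper nominal unification. This article determines what that choice costs, counting the backchaining steps of a shortest derivation and treating constraint solving as free. For programs without explicit equivariance constraints and ground queries without free names, T steps of equivariant resolution can be simulated by O(T log T) steps of a name-restricted program using only nominal unification. A three-clause program shows that this is optimal. We also prove that every nominal logic program that infers simple types for closed λ-terms of size n needs Ω(n log n) steps in the worst case, even given a built-in order on names, whereas λProlog needs n. Recognizing typable closed terms takes Θ(n log n) steps for name-restricted programs under nominal unification, but O(n) steps with equivariance constraints. The lower bounds use no complexity assumption.

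> A LISP programmer knows the value of everything, but the cost of nothing.
> —Alan Perlis [1982]

## 1. Introduction

Perlis's complaint applies to logic programming with binders. We know a good deal about what the competing languages can express, and much less about how many inferences they need to express it. Consider type inference for the λ-calculus, which takes two clauses in λProlog:

```
of (app E F) T        :- of E (arr S T), of F S.
of (lam E) (arr S T)  :- pi x\ (of x S => of (E x) T).
```

A typable closed term with n nodes is typed in n backchaining steps, since each variable occurrence is resolved against its own hypothesis.

In the nominal logic programming language αProlog of Cheney and Urban [2008], the hypotheses become an explicit context. If the context is a list, a derivation can take quadratically many steps. A balanced tree brings this down to O(n log n). One might hope to do better still, because a single αProlog step can rename names throughout a large term or test that a name is absent from it.

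Cheney and Urban raise three issues that bear on this question.

1. They avoid NP-hard equivariant unification by identifying programs for which nominal unification is complete (their Section 5.3). How much is lost by staying within that fragment?
2. They suggest that many higher-order pattern programs can be translated to αProlog by making contexts explicit (their Section 6.1.2). Can this be done without lengthening derivations?
3. They doubt that efficient symbol tables can be programmed, because names are unordered (their Section 2.4). Is the missing order the obstacle?

We answer these questions for the length of shortest derivations. On ground queries without free names, giving up equivariant resolution costs exactly a logarithmic factor in the worst case. Translating higher-order pattern programs costs at least a logarithmic factor, and an order on names does not remove it. For closed λ-terms of size at most n, we obtain the following worst-case lengths for the best programs.

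| | Name-restricted, nominal unification | All nominal programs | λProlog |
|---|---|---|---|
| Typability | Θ(n log n) | O(n) | O(n) |
| Type inference | Θ(n log n) | Θ(n log n) | O(n) |

Our measure charges nothing for constraint solving or failed branches. This strengthens the lower bounds, which hold for every correct program in the stated class and every search strategy. It also means that the upper bounds are not claims about running time.

The article is organized as follows.

- Section 2 presents three example programs, and Section 3 defines derivations and their length.
- Section 4 proves that avoiding equivariant resolution can stretch T steps to Ω(T log T) (Theorem 4.3). It then gives a matching translation for programs without explicit equivariance constraints (Theorem 4.6).
- Section 5 proves the bounds in the table (Theorems 5.1, 5.3 and 5.5).
- Section 6 compares the results with earlier work, and Section 7 concludes.

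Routine proofs are collected in the appendices.

## 2. Programming in αProlog

### 2.1 Syntax

In clauses, capital letters are variables and a, b, x are names. We write ⟨a⟩t for abstraction, (a b)·t for swapping, and a # t for "a is not free in t". There are name types id and tid, and constructors

```
var  : id → exp      app : exp × exp → exp      lam : ⟨id⟩exp → exp
tvar : tid → ty      arr : ty × ty → ty
```

Programs may declare further types, including lists and tuples, but add no constructors to exp or ty. We use ordinary notation for λ-terms and simple types. The *size* of a λ-term is its number of var, app and lam nodes.

### 2.2 Two uses of equivariance

Under equivariant resolution, a name in a clause may stand for a name already present in the goal. Under nominal unification it is always new. The next two programs rely on the first reading.

**Example 2.1 (Reordering binders).**

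```
re(E,E).
re(E,F)                  :- re((a b)·E, F).
re(lam(⟨a⟩E), lam(⟨a⟩F)) :- re(E,F).
```

Related terms have the same size. If σ permutes the distinct names a₁,…,aₙ, the program relates λa₁…λaₙ.t to λa₁…λaₙ.σ·t in at most 2n steps. It opens n binders, applies at most n−1 swappings, and stops.

**Example 2.2 (Affine terms).** A term is *affine* if no variable occurs in it twice.

```
affine(E)           :- occ(E,[],L).
occ(var(x),L,[x|L]) :- x # L.
occ(app(E,F),L,N)   :- occ(E,L,M), occ(F,M,N).
occ(lam(⟨x⟩E),L,M)  :- occ(E,L,M).
```

A derivation chooses a representative of the α-equivalence class whose leaves carry distinct names. One exists exactly when the term is affine. For a term of size n the derivation has n+1 steps.

### 2.3 Type inference

**Example 2.3 (Balanced contexts).** This program needs only nominal unification.

```
infer(E,T)               :- of(leaf,E,T).
of(G,var(X),T)           :- get(G,X,T).
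of(G,app(E,F),T)         :- of(G,E,arr(S,T)), of(G,F,S).
of(G,lam(⟨x⟩E),arr(S,T)) :- x # G, put(x,S,G,H), of(H,E,T).

put(X,S,leaf,node(X,S,leaf,leaf)).
put(X,S,node(Y,T,L,R),node(Y,T,M,L)) :- put(X,S,R,M).

get(node(X,T,L,R),X,T).
get(node(Y,S,L,R),X,T) :- get(L,X,T).
get(node(Y,S,L,R),X,T) :- get(R,X,T).
```

These are the usual typing rules, with the context stored in a Braun tree [Okasaki 1997]. Insertion preserves |R| ≤ |L| ≤ |R|+1 at every node, so contexts have logarithmic height. Every type of a closed term of size n is therefore derived in O(n log n) steps.

## 3. Nominal Terms, Programs, and Derivations

### 3.1 Terms and clauses

We work in the monomorphic term model of nominal logic [Pitts 2003; Cheney and Urban 2008]. Types are name types ν, data types, and abstraction types ⟨ν⟩κ. Constructors return data types. Terms are

t ::= a | X | f(t₁,…,tₖ) | ⟨t′⟩t | (t′ t″)·t,

where t′ and t″ have a name type. In particular, a term of name type contains only names and variables of name type.

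Ground terms are identified up to α-equivalence. For a ≠ b, this means that ⟨a⟩s = ⟨b⟩s′ iff a # s′ and s = (a b)·s′. We write supp(s) for the set of free names of s. A ground term or atom is *closed* if it has no free names. Permutations of names are finite and preserve types. We use two standard facts: a permutation that fixes supp(s) pointwise fixes s, and the map s ↦ ⟨a⟩s is injective.

The *constraints* are t ≈ u (equality), t′ # t (freshness), and t ∼ u (equivariance: some permutation maps t to u). A *program* is a finite set of clauses

Иa₁…aᵣ ∀X₁…Xₛ [ C ∧ A₁ ∧ … ∧ Aₖ ⇒ A ],

where C is a conjunction of constraints and A, A₁,…,Aₖ are atoms.

Cheney and Urban's more liberal clauses reduce to this form by elaboration (their Section 5.2), distributing disjunctions, and moving quantifiers to the front. A name b moved out of a goal leaves behind constraints b # X for the variables in scope. This changes neither the number of backchaining steps nor the following properties.

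**Definition 3.1.** A program is

1. *∼-free* if no clause contains a constraint t ∼ u;
2. *weakly name-restricted* if it is ∼-free and, in every subterm ⟨t′⟩t or (t′ t″)·t, the terms t′ and t″ are names;
3. *name-restricted* if, in addition, the left side of every freshness constraint is a name.

The concrete syntax of αProlog is ∼-free. The implementation described by Cheney and Urban accepts weakly name-restricted programs and delays their NP-hard freshness constraints. Name-restricted programs are those to which the polynomial-time solvable unification problem of Urban, Pitts and Gabbay [2004] applies. All three examples above are name-restricted.

### 3.2 Derivations

**Definition 3.2.** An *instance* of a clause assigns pairwise distinct names to a₁,…,aᵣ and ground terms to its variables so that C holds. It is *fresh* if none of the names assigned to a₁,…,aᵣ is free in the resulting head.

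A *∼-derivation* is a finite ordered tree of instances in which the heads of the children of each node are that node's body atoms. It derives the head of its root. An *≈-derivation* is a ∼-derivation whose instances are all fresh. The *length* of a derivation is its number of nodes.

These notions match Cheney and Urban's two forms of resolution. The first, ∼-resolution, matches clause heads up to a permutation. The second, ≈-resolution, unifies them.

**Proposition 3.3.** *An atomic goal has a successful run with T backchaining transitions under ∼-resolution iff one of its ground instances has a ∼-derivation of length T. The same holds for ≈-resolution and ≈-derivations.*

The proof is in Appendix A. Note that the ≈-derivations of a program are the ∼-derivations of another: add to each clause the constraints that its names are fresh for its head. Lower bounds for the ∼-derivations of all programs therefore cover ≈-derivations too.

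The *trace* of a derivation is its tree of clauses, with the assignments forgotten. Throughout, K is the number of clauses of the program under discussion, or 2 if that is larger.

**Lemma 3.4.** *There are at most K^T traces with at most T nodes.*

*Proof.* A clause determines its number of children. Hence the preorder listing of a trace determines it, and no listing is a proper prefix of another. Padding the listings to length T is therefore injective. ∎

## 4. Avoiding Equivariance

### 4.1 What one trace can derive

A *pattern* is built from constructors, names, abstractions ⟨a⟩– over names, and suspensions π·X, where π is a fixed permutation. We use the following theorem of Urban, Pitts and Gabbay [2004].

> A solvable finite set of name-restricted equations and freshness constraints has a most general solution (∇, μ). Here ∇ is a finite set of constraints a # X, and μ substitutes patterns for variables. The ground solutions are exactly the valuations ρ∘μ such that ρ is ground and satisfies ∇.

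**Lemma 4.1 (Patterns).** *Let Δ be weakly name-restricted, and let d be the trace of an ≈-derivation of a closed atom. There are an atom P_d whose arguments are patterns, and a finite set F_d of freshness constraints, such that:*

1. *every closed atom with an ≈-derivation of trace d is ρ(P_d) for some ρ satisfying F_d;*
2. *if ρ satisfies F_d, then ρ(P_d) has an ≈-derivation;*
3. *if Δ is name-restricted, every member of F_d has the form a # X.*

**Lemma 4.2 (Erasure).** *Suppose ρ satisfies F_d and ρ(P_d) is closed. Let X be a variable not of name type, and c a closed term of the same type. Then ρ[X↦c] satisfies F_d, and ρ[X↦c](P_d) is closed.*

Both proofs are in Appendix B.

### 4.2 The lower bound

**Theorem 4.3.** *Let Δ be weakly name-restricted. Suppose that a closed atom re(e,e′) has an ≈-derivation from Δ iff it has a ∼-derivation from Example 2.1. Then, for every n ≥ 2, some closed atom has a ∼-derivation of length at most 2n from Example 2.1, but no ≈-derivation from Δ of length less than log_K n!.*

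*Proof.* Let T be the greatest integer less than log_K n!. There are finitely many traces with at most T nodes, so we can choose m larger than the depth of all their atoms P_d. For a permutation σ of {1,…,n}, put

e_σ = λa₁…λaₙ. λz₁…λzₘ. a_{σ(1)} ⋯ a_{σ(n)}.

These n! closed terms are distinct. Each atom re(e_id, e_σ) has a ∼-derivation of length at most 2n from Example 2.1.

Suppose that all these atoms have ≈-derivations from Δ of length at most T. Since K^T < n!, two of them, for σ ≠ σ′, share a trace d. Write P_d = re(u,u′). By Lemma 4.1 there are ρ and ρ′ satisfying F_d with

ρ(u) = ρ′(u) = e_id,  ρ(u′) = e_σ,  ρ′(u′) = e_σ′.

By the choice of m, the pattern u′ contains no var node. Its variables therefore have type exp or ⟨id⟩exp.

Every variable X of u′ occurs in u. Otherwise, change ρ(X) to a closed term larger than e_id. By Lemmas 4.1 and 4.2, Δ then derives a closed atom re(e_id,e′) whose arguments have different sizes. Example 2.1 derives no such atom.

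Constructors, permutations, and abstraction over a fixed name are all injective. So ρ(u) = ρ′(u) implies, by induction on u, that ρ and ρ′ agree on the variables of u. They then agree on u′, giving e_σ = e_σ′, a contradiction. ∎

### 4.3 A matching translation

Let Δ be ∼-free. We construct a name-restricted program Δ♭ that runs Δ while recording its operations on names, and verifies the record afterwards.

The difficulty is that an ≈-derivation can operate only on names introduced by the current clause. Reaching one of N earlier names by passing through their binders costs up to N steps per operation. We will instead rename the recorded operations in batches, until all those of a given name type concern the same name.

#### 4.3.1 Requests

Introduce data types req and job. For the finitely many name types ν and types κ needed below, declare

```
fr  : ν × κ → req      ab   : ν × κ × ⟨ν⟩κ → req
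nil : job              cons : req × job → job      bind : ⟨ν⟩job → job
```

We omit type subscripts. The *request* fr(a,s) is *true* if a # s, and ab(a,s,s′) is true if s′ = ⟨a⟩s. In both cases a is the *subject*.

The job nil is true. The job cons(r,U) is true if r and U are, and bind(⟨a⟩U) is true if U is. Permutations preserve truth, so the last case does not depend on the choice of a.

Flatten each clause of Δ as follows.

1. Replace its names by variables, adding freshness constraints that keep them distinct.
2. Replace every swapping and abstraction by a new variable with a defining equation.
3. Replace each equation Y ≈ (A B)·t by ⟨A⟩⟨B⟩t ≈ ⟨B⟩⟨A⟩Y, and flatten the new abstractions.

Step 3 is an equivalence. Neither A nor B is free in ⟨A⟩⟨B⟩t, so swapping them shows that this term equals ⟨B⟩⟨A⟩(A B)·t. Injectivity of ⟨B⟩⟨A⟩– gives the claim.

The clause now reads

p(t) :- E, r₁,…,rₘ, q₁(u₁),…,qₖ(uₖ).

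Here t and the uᵢ are tuples, E is a set of equations, and each rᵢ asserts that a request is true. All terms consist of variables and constructors. Translate the clause to

p\*(t, cons(r₁,…cons(rₘ,U₀)…), Uₖ) :- E, q₁\*(u₁,U₀,U₁), …, qₖ\*(uₖ,Uₖ₋₁,Uₖ).

The program Δ♭ consists of these translations and the following clauses, for each predicate p of Δ and at each relevant type.

```
     p(Z)                 :- run_p(Z,U), check(U).
     run_p(Z, bind(⟨a⟩U)) :- run_p(Z,U).
     run_p(Z,U)           :- p*(Z,U,nil).

(M1) mix(bind(⟨a⟩U), bind(⟨a⟩U0), bind(⟨a⟩U1)) :- mix(U,U0,U1).
(M2) mix(bind(⟨a⟩U), bind(⟨a⟩U0), U1)          :- mix(U,U0,U1).
(M3) mix(bind(⟨a⟩U), U0, bind(⟨a⟩U1))          :- mix(U,U0,U1).
(M4) mix(cons(R,U), cons(R,U0), U1)            :- mix(U,U0,U1).
(M5) mix(cons(R,U), U0, cons(R,U1))            :- mix(U,U0,U1).
(M6) mix(nil,nil,nil).

(C1) check(nil).
(C2) check(bind(⟨a⟩U)) :- check(U).
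(C3) check(bind(W))    :- serve(W).
(C4) check(U)          :- mix(U,U0,U1), check(U0), check(U1).
(C5) check(U)          :- mix(U,U0,U1), mix(V,U0,U1), check(V).

(S1) serve(⟨a⟩nil).
(S2) serve(⟨a⟩bind(⟨b⟩U))           :- serve(⟨a⟩U).
(S3) serve(⟨a⟩cons(fr(a,X),U))      :- a # X, serve(⟨a⟩U).
(S4) serve(⟨a⟩cons(ab(a,X,⟨a⟩X),U)) :- serve(⟨a⟩U).
```

All of these clauses are name-restricted.

**Lemma 4.4 (Soundness).** *For a predicate p of Δ, if p(s) has a ∼-derivation from Δ♭, then it has one from Δ.*

The proof is an induction, given in Appendix B.

#### 4.3.2 Aligning subjects

For a sequence of names W = w₁…wₖ, write W U for bind(⟨w₁⟩…bind(⟨wₖ⟩U)…).

**Lemma 4.5 (Alignment).** *Let U = W₁…W_h L, where L is a list of m true requests. Suppose that each Wᵢ consists of names of one type, and that the N names in W₁…W_h are distinct and include every subject of L. Then check(U) has an ≈-derivation of length O((h+1)(N+m+1) log(N+2)).*

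*Proof.* We maintain a job consisting of distinct binders followed by m true requests. We also maintain h disjoint *windows*. Each window is a block of consecutive binders of one type, and every subject lies in some window. Initially the windows are the Wᵢ.

*Halving a window.* Suppose a window w₁…w_ℓ has ℓ ≥ 2, and write the job as

U = P w₁…w_ℓ S L.

Put k = ⌊ℓ/2⌋. Let L₀ list the requests with subjects among w₁,…,wₖ, and let L₁ list the others. Set

U₀ = P w₁…w_ℓ S L₀,  U₁ = P w₁…w_ℓ S L₁.

Clauses M1 and M4–M6 derive mix(U,U₀,U₁).

Choose new names w_{ℓ+1},…,w_{ℓ+k} of the window's type. Let π send wᵢ to w_{i+k}, with indices modulo ℓ+k. It fixes the names in S and every free name of w₁…w_ℓ S L₀. Hence

w₁…w_ℓ S L₀ = w_{k+1}…w_{ℓ+k} S (π·L₀).  (1)

Let L′ be π·L₀ followed by L₁, and put

V = P w₁…w_{ℓ+k} S L′.

Using (1), we derive mix(V,U₀,U₁) as follows.

| Part of V | Clauses |
|---|---|
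| P | M1 |
| w₁,…,wₖ | M3 |
| w_{k+1},…,w_ℓ | M1 |
| w_{ℓ+1},…,w_{ℓ+k} | M2 |
| S | M1 |
| L′ | M4–M6 |

Instances of M1 are always fresh. The instances of M3 are fresh because none of w₁,…,wₖ is free in the term (1). The instances of M2 are fresh because the new names do not occur in S L₁.

Thus C5 reduces check(U) to check(V). The requests in L′ are true. The subjects of π·L₀ lie among w_{k+1},…,w_{2k}, and 2k ≤ ℓ. We may therefore shrink the window to w_{k+1}…w_ℓ, which has length ⌈ℓ/2⌉. The other windows are unaffected.

This round adds k binders and removes k positions from a window. So there are never more than 2N binders, and each round takes O(N+m+1) steps. After O(h log(N+2)) rounds, every window has at most one name.

*Serving the requests.* For each remaining window a, use C4 to split off the requests with subject a, keeping all binders in both parts. In the part split off:

1. discard the binders before a using C2;
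2. apply C3, and discard the later binders using S2;
3. verify the requests using S3 and S4, and finish with S1.

All these instances are fresh, since their names are abstracted in their heads. When every window has been treated, the remaining job has no requests, and C2 and C1 dispose of it. This phase takes O((h+1)(N+m+1)) steps. ∎

**Theorem 4.6.** *For every ∼-free program Δ, the name-restricted program Δ♭ has the following properties on closed atoms A over the predicates of Δ.*

1. *If A has an ≈-derivation from Δ♭, it has a ∼-derivation from Δ.*
2. *If A has a ∼-derivation of length T from Δ, it has an ≈-derivation of length O(T log(T+1)) from Δ♭. The constant depends only on Δ.*

*Proof.* Part (1) follows from Lemma 4.4.

For (2), let A = p(s). List the requests of the given derivation in preorder. This yields a list L of O(T) true requests and a derivation of p\*(s,L,nil) of length T. The starred clauses contain no names, so this is an ≈-derivation.

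Let W₁,…,W_h list the distinct subjects of L, grouped by type, and put U = W₁…W_h L. There are O(T) subjects, and h is bounded in terms of Δ. The clauses for run_p derive run_p(s,U) in O(T) further steps. Their instances are fresh because s is closed. Lemma 4.5 supplies the derivation of check(U). ∎

### 4.4 Summary

**Corollary 4.7.** *On closed atoms, the optimal worst-case cost of replacing T steps of ∼-resolution for a ∼-free program by ≈-resolution for an equivalent name-restricted program is Θ(T log T) steps. The same holds if the source must be name-restricted, or if the target may be weakly name-restricted.*

*Proof.* Combine Theorems 4.3 and 4.6. ∎

## 5. Applications

The terms in Theorem 4.3 were padded to put their leaves beyond the reach of short derivations. The lower bounds in this section are superlinear in the size of the input itself.

### 5.1 Typability under nominal unification

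**Theorem 5.1.** *Let 𝒮 be either the set of simply typable closed λ-terms or the set of affine closed λ-terms. Let Δ be name-restricted, and suppose that for closed e, the atom p(e) has an ≈-derivation iff e ∈ 𝒮. Then, for every n, there is an e ∈ 𝒮 of size O(n) such that every ≈-derivation of p(e) has length at least log_K(n!/2ⁿ).*

*Proof.* Consider typability first. For functions σ, φ from {1,…,n} to itself, let e(σ,φ) be

λx₁…xₙ y₁…yₙ f g h. h (x₂ x₁) ⋯ (xₙ xₙ₋₁)
  (f x_{σ(1)} ⋯ x_{σ(n)}) (f y₁ ⋯ yₙ) (g y_{φ(1)} ⋯ y_{φ(n)}) (g x₁ ⋯ xₙ).

In any typing, the types τᵢ of the xᵢ strictly increase in size, so they are distinct. The two uses of f give y_j the type τ_{σ(j)}. The two uses of g then force σ(φ(i)) = i. Conversely, if σ∘φ is the identity, taking τ₁ = α and τᵢ₊₁ = τᵢ → α gives a typing. Thus e(σ,φ) is typable iff σ is a permutation and φ = σ⁻¹.

Say that a trace d *serves* a permutation σ if p(e(σ,σ⁻¹)) has an ≈-derivation with trace d. By Lemma 3.4, it suffices to show that each trace serves at most 2ⁿ permutations.

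Suppose d serves σ₀. Write P_d = p(u), and let ρ₀ be the valuation given by Lemma 4.1.

The pattern u has no variable of type exp or ⟨id⟩exp. Otherwise Lemma 4.2 would let us assign it λx.xx or ⟨a⟩(λx.xx), and Δ would accept a closed term with an untypable subterm. So u spells out the whole tree of e(σ₀,σ₀⁻¹). Its binders are fixed names, and each leaf holds a name or a suspension π·X with X of type id. The binder to which a leaf refers depends only on that leaf's value.

Call a valuation ρ *admissible* if it satisfies F_d and ρ(u) is closed. Both requirements are conjunctions of conditions on single variables: the first by Lemma 4.1(3), and the second because closedness can be checked leaf by leaf.

For a variable X, let B_X be the set of i such that X occurs at the ith argument of the first use of f. These sets are disjoint.

Now suppose d also serves σ, with valuation ρ. The valuation ρ₀[X↦ρ(X)] is admissible, so it produces a typable term. Each leaf of that term refers to the same binder as in ρ₀(u) or as in ρ(u). The term is therefore some e(σ′,φ′), where σ′ agrees with σ on B_X and with σ₀ elsewhere. Since σ′ must be a permutation,

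σ(B_X) = σ₀(B_X).

If B_X is nonempty, fix i ∈ B_X. There are at most |B_X| possibilities for σ(i). This value determines ρ(X), since the suspension at that leaf must evaluate to the name of the σ(i)th binder of u. In turn, ρ(X) determines σ on all of B_X. Outside the sets B_X the leaves are fixed names, so there σ agrees with σ₀.

Taking the product over nonempty B_X, we find that d serves at most ∏|B_X| ≤ 2ⁿ permutations.

For affine terms, use λx₁…xₙ. x_{σ(1)} ⋯ x_{σ(n)} instead. This term is affine iff σ is a permutation, and no term containing λx.xx is affine. The same argument applies, with φ omitted. ∎

Example 2.3 shows that the bound for typability is tight. The bound for affine terms contrasts with the n+1 steps of Example 2.2.

### 5.2 Type inference in the full language

With variables in swappings or with equivariance constraints, a single trace can cover all n! arrangements of n names, and the preceding argument fails. However, these choices cannot control the tree structure of an answer.

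The *shape* |t| of a term is the many-sorted first-order term defined as follows. If t has name type, then |t| = ∗. Otherwise,

|X| = X,  |f(t₁,…,tₖ)| = f(|t₁|,…,|tₖ|),  |⟨t′⟩t| = abs(|t|),  |(t′ t″)·t| = |t|.

In this subsection, clauses may also contain arbitrary fixed relations between terms of name type, such as a linear order. An instance must satisfy these along with its other constraints.

**Lemma 5.2 (Shapes).** *For any program and trace d there is a shape s_d with the following property. If infer(e,τ) has a ∼-derivation with trace d, then so does infer(e,τ′) for some τ′ of shape s_d.*

*Proof.* Rename the clauses at the nodes of d apart, and treat their names as variables of name type, distinct within each node. Let C_d consist of their constraints and the equations between each body atom and the head of the corresponding child. The derivations with trace d are the solutions of C_d.

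If none of them derives an infer atom, there is nothing to prove. Otherwise, let infer(t₁,t₂) be the root head. Let μ be an idempotent most general first-order unifier of

{ |t| = |u| : t ≈ u or t ∼ u belongs to C_d }.

It exists because the shapes of any solution unify these equations. Put q_t = μ(|t|). For every solution θ and every term t over the variables of C_d, the shape of θ(t) is an instance of q_t.

All variables of q_{t₂} have type ty. Let s_d be the result of replacing each of them by tvar(∗). It depends only on d.

Now fix a solution θ with root infer(e,τ), and choose permutations witnessing its ∼ constraints. Take a name α of type tid that is fixed by these permutations and is free in no value of θ. For a ground term s whose shape is an instance of q, define cut_q(s) by

- cut_Z(s) = tvar(α), if Z is a variable of type ty;
- cut_q(s) = s, if q is ∗ or a variable of another type;
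- cut_{f(q₁,…,qₖ)}(f(s₁,…,sₖ)) = f(cut_{q₁}(s₁),…,cut_{qₖ}(sₖ));
- cut_{abs(q)}(⟨a⟩s) = ⟨a⟩cut_q(s), choosing a ≠ α.

Simultaneous induction on q shows that cut_q is well defined and that

cut_q(π·s) = π·cut_q(s) whenever π(α) = α,  (2)

supp(cut_q(s)) ⊆ supp(s) ∪ {α}.  (3)

Only well-definedness at an abstraction needs comment. Suppose ⟨a⟩s = ⟨b⟩s′ with a, b, α distinct. Then a # s′ and s = (a b)·s′, and (3) and (2) give the same relations after cutting.

Let θ′ agree with θ at name types, and put θ′(X) = cut_{q_X}(θ(X)) for the other variables. Terms of name type keep their values, and none of these values is α. Induction on t, using (2) for swappings, gives

θ′(t) = cut_{q_t}(θ(t)).

It follows that θ′ solves C_d:

- If t ≈ u belongs to C_d, then q_t = q_u, so the equation still holds.
- If t ∼ u belongs to C_d, then q_t = q_u, and by (2) the same permutation is a witness.
- Freshness constraints still hold by (3).
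- Relations between names are unaffected.

A λ-term has no subterm of type ty, so θ′(t₁) = e. Finally, θ′(t₂) has shape s_d. ∎

**Theorem 5.3.** *Let Δ be any nominal logic program, possibly with built-in relations on names. Suppose that, for closed λ-terms e:*

1. *if infer(e,τ) has a ∼-derivation, then τ is a simple type of e;*
2. *if e is typable, then infer(e,τ) has a ∼-derivation for some τ.*

*Then, for every n, there is a typable closed term e of size O(n) such that every ∼-derivation of an atom infer(e,τ) has length at least n log_K n.*

*Proof.* For each of the nⁿ functions σ from {1,…,n} to itself, put

e_σ = λx₁…xₙ f h. h (x₂ x₁) ⋯ (xₙ xₙ₋₁) (f x_{σ(1)} ⋯ x_{σ(n)}).

This term is typable, again by taking τ₁ = α and τᵢ₊₁ = τᵢ → α. Each of its types has the form

τ₁ → ⋯ → τₙ → (τ_{σ(1)} → ⋯ → τ_{σ(n)} → τ′) → τ″,

where the sizes of τ₁,…,τₙ strictly increase. The shape of such a type therefore determines σ.

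By Lemma 5.2 and assumption (1), no trace derives types for two different terms e_σ. If each e_σ receives a type within T steps, Lemma 3.4 gives K^T ≥ nⁿ. ∎

Example 2.3 matches this bound. The bound does not come from the number of nodes needed to represent the answer, since the principal type of e_σ has only O(n) distinct subterms.

The λProlog program in the introduction lies in the pattern fragment L_λ [Miller 1991]. Hence any translation from L_λ to nominal logic programs that preserves its answers, with terms and types represented as in Section 2.1, lengthens some derivations from T to Ω(T log T).

### 5.3 Ordering names by equivariance

Although names have no global order, a program can arrange finitely many of them in a cycle and compare their positions by rotating it. With explicit ∼ constraints, each comparison takes a constant number of steps.

**Lemma 5.4.** *There is a program that defines the following relations, with ∼-derivations of length linear in the lengths of the argument lists:*

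1. *subset(Q,A): every name in the list Q occurs in the list A;*
2. *acyclic(Q): the list Q of pairs of names, read as a directed graph, has no cycle;*
3. *functional(Q): pairs in Q with equal first components have equal second components.*

*Proof.* Below, "choose" means introducing a variable in a clause body. Appending, pairing, unpairing and comparing the lengths of lists are done by the usual Prolog clauses in linearly many steps. Distinctness of a list is checked with one freshness constraint per entry.

(1) Use the clauses

```
subset(Q,A)           :- move(A,Q,R), apart(Q,R).
move([],Q,Q).
move([X|A],Q,(X Y)·R) :- Y # Q, move(A,Q,R).
apart([],[]).
apart([X|Q],[Y|R])    :- X # Y, apart(Q,R).
```

An entry of Q outside A is fixed by every swapping, so apart fails. If all entries lie in A, choose the names Y distinct and new. Then every entry is moved, and apart succeeds.

(2) Choose nonempty lists of equal length

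A = [c₁,…,c_N],  B = [c_{N+1},…,c_{2N}].

Check that their concatenation C has distinct entries, and form C′ = [c₂,…,c_{2N},c₁]. Use subset to check that all names in Q lie in A. For each pair (x,y) in Q, choose R, R′, H and impose

x # y,  (C,C′,B,c₁) ∼ (R,R′,H,x),  (C,R) ∼ (C′,R′),  y # H.  (4)

We claim that, for x = cᵢ and y = c_j with i, j ≤ N, the constraints (4) are satisfiable iff i < j.

Let π and γ witness the two ∼ constraints, and read indices modulo 2N. Then

π(c₁) = cᵢ,  γ(cₖ) = cₖ₊₁,  γ(π(cₖ)) = π(cₖ₊₁).

By induction, π(cₖ) = c_{k+i−1}. Thus H = π·B meets A exactly in c₁,…,cᵢ₋₁, and the two freshness constraints force j > i. Conversely, if j > i, take γ to be the cycle (c₁ … c_{2N}) and π = γ^{i−1}. This proves the claim.

The checks therefore succeed exactly when A lists the vertices of Q, possibly with other names, in a topological order. If Q is acyclic, we can take N ≤ 2|Q|+1.

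(3) Let Q = [(k₁,v₁),…,(kₘ,vₘ)]. Choose a list [l₀,…,lᵣ], and form

Lo = [l₀,…,lᵣ₋₁],  Hi = [l₁,…,lᵣ].

Choose P = [p₁,…,pₘ] and P′ = [p′₁,…,p′ₘ], and require

[v₁,…,vₘ] ∼ P,  subset(P,Lo),  (Lo,P) ∼ (Hi,P′).

Finally, check that the edges lᵢ₋₁ → lᵢ and p_j → k_j → p′_j form an acyclic graph.

Suppose the checks succeed. Each pair (p_j,p′_j) is then (lᵢ,lᵢ₊₁) for some i. Suppose k_j = k_{j′}, with p_j = lᵢ, p_{j′} = l_{i′} and i < i′. Then

k_j → lᵢ₊₁ → ⋯ → l_{i′} → k_j

is a cycle. Hence k_j = k_{j′} implies p_j = p_{j′}, and so v_j = v_{j′}.

Conversely, suppose Q is functional. Number its distinct values 0,…,r−1, and choose the lᵢ distinct and new. If v_j has number i, set p_j = lᵢ and p′_j = lᵢ₊₁. Placing the keys with value i between lᵢ and lᵢ₊₁ gives a topological order. All lists used have length O(m+1). ∎

**Theorem 5.5.** *There is a nominal logic program, using explicit ∼ constraints, such that for closed e the atom typable(e) has a ∼-derivation iff e is simply typable. If e is typable and has size n, there is such a derivation of length O(n).*

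*Proof.* We represent types by names. Below, X, P, S and T are variables of type id. The lists V, D and C record the types of variables, the domains of arrow types, and their codomains.

```
typable(E) :- gen(E,T,([],[],[]),(V,D,C)),
              functional(V), functional(D), functional(C),
              append(D,C,Q), acyclic(Q).

gen(var(X),T,(V,D,C),([(X,T)|V],D,C)).
gen(app(E,F),T,(V,D,C),W2) :-
    gen(E,P,(V,[(P,S)|D],[(P,T)|C]),W1), gen(F,S,W1,W2).
gen(lam(⟨X⟩E),P,(V,D,C),W) :-
    gen(E,T,([(X,S)|V],[(P,S)|D],[(P,T)|C]),W).
```

Suppose a derivation exists. The final lists D and C are functions with a common domain, and their union is acyclic. We can therefore define ⟦p⟧ = ⟦D(p)⟧ → ⟦C(p)⟧ on that domain, and let ⟦p⟧ be a fixed type variable elsewhere. Give each variable x in the domain of V the type ⟦V(x)⟧. Induction on the derivation shows that, in each call gen(e′,t,…), the term e′ has type ⟦t⟧.

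Conversely, take a typing of e with its binders named apart. Choose a different name for each type assigned to a subterm or bound variable, and use these names in gen. The three lists are functional. Every edge in D or C leads to a smaller type, so their union is acyclic. The traversal takes n steps and produces lists of length at most n, so Lemma 5.4 gives the bound. ∎

### 5.4 Discussion

Theorems 5.3 and 5.5 locate the difficulty with symbol tables. Using ∼, a batch of n lookups from names to *names* can be certified consistent in O(n) steps. Recovering the *structured types* associated with n variable occurrences takes Ω(n log n) steps, whether or not names are ordered.

λProlog escapes the lower bound because its set of clauses grows during a derivation. Selecting one of n hypotheses conveys log n bits in a single step, so Lemma 3.4 does not apply.

## 6. Comparison with Previous Work

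### 6.1 Avoiding equivariant unification

Cheney [2004; 2010] proved that equivariant unification is NP-hard and gave algorithms for it. Lakin [2011] studied a related constraint language with variables in binding position. These results concern the constraint solver. They do not bound derivation length, since a program can move choices from the solver into clause selection, as our translation does.

Urban and Cheney [2005] and Cheney and Urban [2008] gave conditions under which a given clause can safely be run with nominal unification. Closed nominal rewriting [Fernández and Gabbay 2010] plays a similar role for rewrite rules. Corollary 4.7 allows the program to be rewritten arbitrarily and determines the best possible overhead.

The flattening in Section 4.3.1 uses familiar encodings: names become distinct variables, and swapping becomes an equation between double abstractions (compare Lakin [2011]). The logarithmic overhead comes from Lemma 4.5.

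### 6.2 Nominal and higher-order programs

Levy and Villaret [2012] reduced nominal unification to higher-order pattern unification. Gacek [2010] translated αProlog into a logic with higher-order abstract syntax, using a ground proof system close to our Definition 3.2. These works establish correspondences between the two approaches. Theorem 5.3 limits every translation in the opposite direction that covers hypothetical goals. We know of no earlier superlinear bound on derivation length that holds for all nominal programs performing type inference.

### 6.3 Costs of language features

Derivation length is one of the measures studied by Shapiro [1984]. Ben-Amram and Galil [1992] proved a logarithmic gap between pointers and addresses for incompressible data. Pippenger [1997] proved one between pure and impure Lisp for on-line symbolic computation, and Bird, Jones and de Moor [1997] showed that laziness closes the gap for his example.

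Our counting of traces follows this tradition. The additional work lies in bounding what one trace can accomplish when logic variables, binders and NP-hard constraints are free. No on-line restriction is needed.

Guessing the results of operations and verifying them in a batch is also an established idea, used for example by Gurevich and Shelah [1989] for nondeterministic machines. Sections 4.3 and 5.3 follow that plan, with verification methods specific to nominal terms.

## 7. Conclusions

For ∼-free programs and closed queries, restricting execution to nominal unification costs a logarithmic factor in derivation length, and no rewriting of programs avoids this in general. Type inference shows a second logarithmic gap, between λProlog and all nominal Horn programs. That gap survives both equivariance constraints and an order on names.

Two questions remain open. We have not determined whether a ∼-free program can recognize typability in O(n) steps. Nor have we shown that logarithmic overhead suffices to translate every L_λ program.

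## Appendix A. Proofs from Section 3

*Proof of Proposition 3.3.* In Cheney and Urban's operational semantics, backchaining on an atom B with a clause Иa₁…aᵣ∀X₁…Xₛ[G ⇒ A] replaces B by

Иa₁…aᵣ ∃X₁…Xₛ. (A ∼ B ∧ G).

Under ≈-resolution, A ≈ B takes the place of A ∼ B. The other transitions dismantle goals and collect constraints. A run succeeds when no goals remain and the constraints have a solution in which each И-name is fresh for all earlier names and for the values of all earlier variables.

Such a solution gives a tree of instances with one node per backchaining transition. Each head equals its goal atom up to a permutation. Working down from the root, apply that permutation to the corresponding subtree. Constraints are invariant under permutations, so the result is a ∼-derivation.

Under ≈-resolution no permutations are needed. Each instance is then fresh, because B is built from earlier names and variables.

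Conversely, visit the nodes of a derivation in preorder, and at each node swap the clause's names with unused ones.

- For a ∼-derivation, apply the swappings to that instance alone. Heads still match their goal atoms up to ∼.
- For an ≈-derivation, apply them to the whole subtree. Its head is unchanged, by freshness.

In both cases the resulting values solve the constraints of the run that selects these clauses in preorder. ∎

## Appendix B. Proofs from Section 4

*Proof of Lemma 4.1.* Give the clause at each node of d its own variables and its own fixed names. Collect the following constraints:

- the constraints of these clauses;
- the equations between each body atom and the head of the corresponding child;
- the constraints that each node's names are fresh for the arguments of its head.

Every solution is an ≈-derivation with trace d.

Conversely, take an ≈-derivation with trace d of a closed atom. The renaming of subtrees in Appendix A makes the clause names at different nodes disjoint. One global permutation then sends them to the fixed names. Neither operation changes the closed root. So that atom is obtained from a solution.

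Let (∇, μ) be a most general solution of the collected equations. Let P_d be μ applied to the root head. Let F_d consist of ∇ together with μ applied to the collected freshness constraints. This gives (1) and (2).

If Δ is name-restricted, the entire collection is a nominal unification problem. Take (∇, μ) to be its most general solution, define P_d as before, and put F_d = ∇. This also gives (3). ∎

*Proof of Lemma 4.2.* Put ρ′ = ρ[X↦c]. No term of name type contains X, so ρ and ρ′ agree on all such terms. Induction on t now gives

supp(ρ′(t)) ⊆ supp(ρ(t)).

At X this holds because c is closed. Constructors take unions of supports, abstractions remove the same name from both sides, and permutations act equally on both sides. Freshness constraints and closedness are therefore preserved. ∎

*Proof of Lemma 4.4.* We prove the following statements in order, each by induction on ∼-derivations from Δ♭.

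1. *If mix(U,U₀,U₁) is derivable, then U is true iff U₀ and U₁ are both true.* Clause M6 is immediate. Clauses M1–M3 add binders, which do not affect truth. Clauses M4 and M5 add the same request to both sides of the equivalence.

2. *If serve(W) is derivable, then bind(W) is true.* Clauses S1 and S2 add no request, and S3 and S4 add a true one.

3. *If check(U) is derivable, then U is true.* Clauses C1 and C2 are immediate. Use (2) for C3, and (1) for C4 and C5.

4. *If p\*(s,U,U′) is derivable and U is true, then U′ is true and p(s) has a ∼-derivation from Δ.* The requests r₁,…,rₘ and the job U₀ in the last clause are true. Apply the induction hypothesis to the body atoms from left to right. This shows that U₁,…,Uₖ are true and that the original body atoms are derivable from Δ. The equations and true requests give an instance of the original clause.

5. *If run_p(s,U) is derivable and U is true, then p(s) has a ∼-derivation from Δ.* Removing a binder preserves truth, and the base case is (4).

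The only clause for p in Δ♭ calls run_p(s,U) and check(U), so (3) and (5) prove the lemma. ∎
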